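# Memory does not accelerate exact block minimization in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Space decomposition methods minimize a functional through exact minimizations over subspaces. For quadratic functionals, combining new corrections with old ones reduces the iteration count to about its square root. We show that this gain disappears, in the worst case and in high dimension, for $C$-strongly convex functionals with $K$-Lipschitz gradient. We consider methods which move in the span of exact local corrections. They may have unlimited memory and choose coefficients with full knowledge of the functional, but they do not step along gradients.

Let $q=K/C\ge2$ and let $\varepsilon$ be a small tolerance. For two orthogonal blocks the optimal number of rounds is $(1+o(1))\frac q4\ln\frac1\varepsilon$ as $q\to\infty$. Thus plain alternating minimization is optimal, leading constant included. For $m$ orthogonal blocks the optimal number of local solves has order $mq\ln\frac1\varepsilon$. Parallel variable distribution with symmetric synchronization needs order $q\min(m,q)\ln\frac1\varepsilon$ rounds. Both orders are attained without memory. For nonorthogonal decompositions, the square-root dependence on the stability constant is lost for every fixed $q>1$.

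*MSC:* 65K05; 65N55; 90C25; 90C60

*Keywords:* Space decomposition methods; Alternating minimization; Parallel variable distribution; Nonlinear acceleration; Lower complexity bounds

## 1. Introduction

We study the problem

$$\min_{x\in V}f(x),\qquad V=V_1+\dots+V_m, \tag{1.1}$$

where $V$ is a finite-dimensional Euclidean space. The functional $f$ belongs to the class $\mathcal F_{C,K}$ of $C$-strongly convex functionals with $K$-Lipschitz gradient, $0<C<K$. We put $q=K/C$ and

$$\rho(t)=\frac{t-1}{t+1}.$$

Frommer and Renaut [12] gave a common convergence theory for additive and multiplicative methods which minimize $f$ over translates of the $V_i$. It includes the parallel variable distribution (PVD) method of Ferris and Mangasarian [11], whose local problems are enlarged by "forget-me-not" directions. Their estimates are the same with and without these directions, and so leave open what the directions are worth. They also point out that their rate depends on the number of processors, whereas Solodov's rate [20] for a particular choice of directions does not.

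For quadratic $f$, memory is worth a great deal. With two orthogonal blocks, conjugate gradients improve the convergence factor from $\rho(q)$ to $\rho(\sqrt q)$ using nothing but local corrections. For least squares, Dennis and Steihaug [6] recommend the previous step as the forget-me-not direction. Momentum, nonlinear conjugate gradients and Anderson mixing are applied to nonlinear block iterations in the hope of a similar gain, see [7,19].

We show that no such gain can be guaranteed on $\mathcal F_{C,K}$. Consider any method which moves in the span of exact local corrections, with arbitrary memory and arbitrary coefficients. For two orthogonal blocks of sufficiently large dimension, its worst-case convergence factor is at least

$$\rho(q^\gamma),\qquad\text{where}\quad q^\gamma=q\,\bigl(1-O(q^{-1/2}\ln q)\bigr)$$

(Theorem 4.1). Plain alternating minimization attains $\rho(q)$. For $q=10^4$, conjugate gradients save 99% of the rounds on quadratics, while no method of this kind saves more than about 15% on the whole class.

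For $m$ orthogonal blocks we determine the optimal order of the number of local solves (Corollary 4.3). For symmetrically synchronized PVD with directions taken from its own history, we determine the optimal order of the number of rounds (Theorem 5.1). For these methods the dependence on the number of processors is real, and it saturates at $m=q$. Theorem 6.1 treats nonorthogonal decompositions.

To our knowledge, the best earlier lower bound for the whole class of methods with two blocks was the order $\sqrt q$ inherited from quadratics. The new ingredient is a convex functional whose alternating minimization is exactly a *linear* iteration with *nonreal* eigenvalues. These eigenvalues can fill almost the whole unit disc.

Section 2 defines the methods, and Section 3 constructs the functionals. Sections 4 and 5 treat the multiplicative and additive variants. Section 6 compares the results with the quadratic case and with earlier work. Two auxiliary lemmas are proved in the appendix.

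## 2. Space decomposition with memory

Let $\Pi_i$ be the orthogonal projection onto $V_i$. If the $V_i$ are mutually orthogonal we call them *blocks*. The *local correction* at $x$ is

$$y_i(x)=\operatorname*{argmin}_{y\in V_i}f(x+y).$$

Let $x^*$ be the minimizer of $f$ and $f^*=f(x^*)$. For a starting point $x^0\ne x^*$ we write

$$\operatorname{err}(x)=\frac{f(x)-f^*}{f(x^0)-f^*}.$$

**Definition 2.1.** Put $S^0=\{0\}$ and

$$S^{k+1}=S^k+\operatorname{span}\{y_i(x):\ x\in x^0+S^k,\ i=1,\dots,m\}.$$

A point is *reachable in $k$ rounds* if it lies in $x^0+S^k$.

Thus one round may contain arbitrarily many local solves. Nothing is assumed about how a reachable point is selected. In particular, function values and gradients may be used freely to compute coefficients. Relaxation, momentum, line searches, nonlinear conjugate gradients, Anderson mixing and nonlinear GMRES all produce reachable points when applied to local corrections. The next lemma shows that forget-me-not directions taken from the history are covered as well.

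**Lemma 2.2.**

(i) *For orthogonal blocks, $\Pi_jS^k\subseteq S^k$ for all $j$.*

(ii) *If $x\in x^0+S^k$ and $W$ is a subspace of $S^k$, the minimizer of $f$ on $x+V_i+W$ lies in $x^0+S^{k+1}$.*

**Proof.** The space $S^k$ is spanned by vectors each of which lies in one $V_i$. This gives (i). The minimizer in (ii) lies in $x'+V_i$ for some $x'\in x+W$, so it equals $x'+y_i(x')$. □

For orthogonal blocks we single out two schemes. They extend the two algorithms of [12].

**ALGORITHM 1.** (*Additive variant with memory and symmetric synchronization*)

Set $U^0=\{0\}$. For $j=0,\dots,k-1$:

1. Choose $v\in x^0+U^j$ and any number of directions $s_l\in U^j$. Let $W$ be the span of the $s_l$, or the span of all their components $\Pi_is_l$.
2. For $i=1,\dots,m$ compute the minimizer $x_i$ of $f$ on $v+V_i+W$.
3. Let $\bar x$ be the mean of the $x_i$. Let $\hat x$ minimize $f$ on $v+\operatorname{span}\{x_1-v,\dots,x_m-v\}$.
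4. Set $U^{j+1}=U^j+\operatorname{span}\{\bar x-v,\hat x-v\}$.

Return any point of $x^0+U^k$.

This contains PVD with the direction of [6], synchronized by equal weights or by the optimal strategy of [12]. It does not contain the selection strategy or unequal fixed weights. Lemma 2.2 gives $U^k\subseteq S^k$.

**ALGORITHM 2.** (*Multiplicative variant with memory*)

Set $U^0=\{0\}$. For $j=0,\dots,N-1$:

1. Choose $v\in x^0+U^j$ and an index $i$, by any deterministic or random rule.
2. Set $U^{j+1}=U^j+\operatorname{span}\{y_i(v)\}$.

Return any point of $x^0+U^N$.

We will compare these schemes with the following standard estimates for methods without memory.

**Lemma 2.3.** *Let $f\in\mathcal F_{C,K}$, let the $V_i$ be orthogonal, and put $M=\min(m,q)$.*

(i) *For $m=2$, the result of $k\ge1$ alternating local solves satisfies $\operatorname{err}\le\rho(q)^{2k-2}$.*

(ii) *One local solve in a uniformly random block multiplies $f-f^*$ by at most $1-1/(mq)$ in expectation.*

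(iii) *The step $x^+=x+M^{-1}\sum_iy_i(x)$ multiplies $f-f^*$ by at most $1-1/(Mq)$.*

**Proof.** By [5], a steepest descent step with exact line search multiplies $f-f^*$ by at most $\rho(q)^2$ on $\mathcal F_{C,K}$. After a solve in one of two blocks, the gradient lies in the other. The next solve is therefore at least as good as such a step. This proves (i).

Let $g=\nabla f(x)$ and $y_i=y_i(x)$. We have

$$f(x+y_i)\le f(x)-\frac{\|\Pi_ig\|^2}{2K},\qquad \|g\|^2\ge2C\,(f(x)-f^*).$$

Averaging gives (ii), and by convexity also (iii) for $M=m$.

For $M=q$ put $y=\sum_i y_i$. Strong monotonicity and cocoercivity of the gradient on each $x+V_i$ give

$$-\langle g,y\rangle\ge\max\bigl(C\|y\|^2,\ \|g\|^2/K\bigr).$$

Hence

$$f(x^+)-f(x)\le\frac{\langle g,y\rangle}q+\frac{K\|y\|^2}{2q^2}\le\frac{\langle g,y\rangle}{2q}\le-\frac{\|g\|^2}{2Kq}.\qquad\square$$

## 3. Functionals with prescribed local solutions

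We regard $\mathbf C$ as the Euclidean plane, with inner product $\operatorname{Re}(\bar uu')$. Throughout, $\lambda=\xi+\mathrm i\eta$. For $\tau>0$ put

$$D(\lambda)=(K+C)\tau\xi-\tau^2-KC|\lambda|^2,$$

$$D_-=D(\lambda),\qquad D_+=D(2-\lambda)+2(m-2)D(1).$$

**Definition 3.1.** The number $\lambda$ is *$m$-admissible* if for some $\tau>0$

$$D_-\ge0,\qquad D_+\ge0,\qquad D_-D_+\ge(K-C)^2\tau^2\eta^2. \tag{3.1}$$

For $0<a<b$ and $h>0$ define the lens

$$\Lambda(a,b,h)=\{\lambda:\ (a+b)\xi-ab-|\lambda|^2\ge(b-a)h|\eta|\}. \tag{3.2}$$

It is bounded by two circular arcs from $a$ to $b$, and it tends to a disc as $h\to0$. We associate with it the numbers

$$\gamma(h)=\frac{\pi}{\pi+2\arctan h},\qquad \rho_\Lambda=\rho\bigl((b/a)^{\gamma(h)}\bigr).$$

We will use the elementary bounds

$$\gamma(h)>\tfrac12,\qquad 1-\gamma(h)\le\frac{2h}\pi,\qquad \rho(t)\ge e^{-4/t}\quad(t\ge\sqrt2). \tag{3.3}$$

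**Proposition 3.2.** *Let $m\ge2$, and let $\Lambda$ be a lens of $m$-admissible numbers. Let $k\ge0$ and $E=\mathbf C^{k+2}$. Then there exist*

- *a functional $f\in\mathcal F_{C,K}$ on $E^m$, invariant under permutations of the blocks, with $x^*=0$ and $f^*=0$,*
- *a linear map $L:E\to E$ and real affine subspaces $X_0\subseteq X_1\subseteq\cdots$ of $E$,*
- *a point $x^0=(u^0,\dots,u^0)\neq0$ with $u^0\in X_0$,*

*with the following properties.*

(i) *If all blocks other than the $i$th equal $u$, the optimal $i$th block is $(I-L)u$.*

(ii) *$(I-L)X_j\subseteq X_{j+1}$ for all $j$.*

(iii) *If all blocks of $x$, except possibly one, equal some $u\in X_k$, then $f(x)\ge\rho_\Lambda^{2k+2}f(x^0)$.*

**Proof.** *Step 1: one complex coordinate per block.* Fix $\lambda\in\Lambda$ and a number $\tau$ satisfying (3.1). Let $e_i$ be the unit vectors of $\mathbf C^m$ and let $\mathbf 1$ be their sum. For $u\in\mathbf C$ we prescribe the points and gradients

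$$z_i(u)=u(\mathbf 1-\lambda e_i),\qquad g_i(u)=\tau u(\mathbf 1-e_i). \tag{3.4}$$

With $Q(x,g)=(K+C)\langle g,x\rangle-\|g\|^2-KC\|x\|^2$, we claim that

$$(K-C)\,\bigl|\langle g_i(u),z_j(u')\rangle-\langle g_j(u'),z_i(u)\rangle\bigr|\le Q\bigl(z_i(u)-z_j(u'),\,g_i(u)-g_j(u')\bigr). \tag{3.5}$$

Let $i\ne j$, and write $u=\alpha+\beta$, $u'=\alpha-\beta$. Then

$$z_i(u)-z_j(u')=\alpha\lambda(e_j-e_i)+\beta(2\cdot\mathbf 1-\lambda e_i-\lambda e_j),$$

$$g_i(u)-g_j(u')=\alpha\tau(e_j-e_i)+\beta\tau(2\cdot\mathbf 1-e_i-e_j).$$

The $\alpha$-terms are orthogonal to the $\beta$-terms. So the right side of (3.5) equals

$$2D_-|\alpha|^2+2D_+|\beta|^2\ \ge\ 4\sqrt{D_-D_+}\,|\alpha||\beta|. \tag{3.6}$$

Further, $\langle g_i(u),z_j(u')\rangle=\tau\operatorname{Re}[(m-1-\lambda)\bar uu']$. The left side of (3.5) is therefore

$$2(K-C)\tau|\eta|\,|\operatorname{Im}(\bar uu')|\le4(K-C)\tau|\eta|\,|\alpha||\beta|.$$

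Thus (3.1) implies (3.5) for $i\ne j$.

For $i=j$ the left side vanishes. The right side is $Q(z_i(u-u'),g_i(u-u'))$. This is nonnegative by the case $i\neq j$ with second argument $0$.

*Step 2: the functional.* Let $\mathcal P_d$ denote the real polynomials $p$ of degree at most $d$ with $p(0)=1$. Take nodes $\lambda_l\in\Lambda$ and weights $\omega_l$, $l=1,\dots,k+2$, from Lemma A.2 with $d=k+1$. Choose corresponding numbers $\tau_l$, and put $L=\operatorname{diag}(\lambda_l)$.

For $u\in E$ define $z_i(u),g_i(u)\in E^m$ by applying (3.4) to each coordinate. Summing over $l$ shows that (3.5) still holds. Lemma A.1 yields a permutation invariant $f\in\mathcal F_{C,K}$ with

$$\nabla f(z_i(u))=g_i(u),\qquad f(z_i(u))=F(u):=\frac{m-1}2\sum_l\tau_l|u_l|^2.$$

Taking $u=0$ gives $x^*=0$ and $f^*=0$. The $i$th block of $g_i(u)$ vanishes, which proves (i).

*Step 3: the starting point.* Define $w\in E$ by $w_l=(\omega_l/\tau_l)^{1/2}$, and put

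$$X_j=\{p(L)w:\ p\in\mathcal P_{j+1}\},\qquad u^0=(I-L/m)w.$$

Then (ii) is clear. Lemma A.2 gives $F(u)\ge\rho_\Lambda^{2k+2}F(w)>0$ for $u\in X_k$. In particular $u^0\ne0$.

The point $x^0$ is the mean of the $z_i(w)$, so $f(x^0)\le F(w)$ by convexity. For $x$ as in (iii), part (i) gives $f(x)\ge F(u)$. This proves (iii). □

## 4. Optimality of the multiplicative variant

### 4.1. Two blocks

**Theorem 4.1** (Optimality of alternating minimization). *Let $0<C<K$, $q=K/C$ and*

$$\gamma=\frac{\pi}{\pi+2\arctan\dfrac{\sqrt{8q}}{q-1}}.$$

*For every $k\ge0$ there are a functional $f\in\mathcal F_{C,K}$ on two orthogonal blocks of dimension $2k+4$, and a starting point, such that every $x$ reachable in $k$ rounds satisfies*

$$\operatorname{err}(x)\ge\left(\frac{q^\gamma-1}{q^\gamma+1}\right)^{2k+2}. \tag{4.1}$$

*Consequently, the least number of rounds which guarantees a reachable point with $\operatorname{err}\le\varepsilon$, for all $f\in\mathcal F_{C,K}$ on two orthogonal blocks of any dimension, is*

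$$(1+o(1))\,\frac q4\,\ln\frac1\varepsilon\qquad(q\to\infty),$$

*uniformly in $0<\varepsilon\le\frac12$. Alternating minimization attains this asymptotic count.*

**Proof.** Define $\theta\in(0,\pi/2)$ by

$$\sin\theta=\frac{K-C}{K+C},\qquad\cos\theta=\frac{2\sqrt{KC}}{K+C}. \tag{4.2}$$

Take $a=1-\sin\theta$, $b=1+\sin\theta$ and $h=\sqrt2\cot\theta=\sqrt{8q}/(q-1)$. Then $b/a=q$ and $\gamma(h)=\gamma$. With $\zeta=1-\xi$, the lens (3.2) is

$$\sin^2\theta-\zeta^2-\eta^2\ge2\sqrt2\,|\eta|\cos\theta. \tag{4.3}$$

We show that its points are 2-admissible. Choose

$$t=\frac{\sqrt2\,|\eta|}{\cos\theta},\qquad\tau=\frac{2KC}{K+C}(1+t).$$

Substitution gives $D_\pm=KC(H\pm2t\zeta)$, where

$$H=1+2t-(1+t)^2\cos^2\theta-\zeta^2-\eta^2.$$

Since $(K-C)\tau\le2KC(1+t)$, condition (3.1) follows from

$$H\ge2\sqrt{t^2\zeta^2+(1+t)^2\eta^2}. \tag{4.4}$$

For $\eta=0$ this is (4.3). For $\eta\ne0$, the arithmetic–geometric mean inequality bounds the right side of (4.4) by $t+t\zeta^2+(1+t)^2\eta^2/t$. Subtracting this from $H$ leaves

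$$(1+t)\bigl[\sin^2\theta-\zeta^2-\eta^2-t\cos^2\theta\bigr]-\frac{1+2t}t\,\eta^2\ \ge\ (1+t)\Bigl[\sin^2\theta-\zeta^2-\eta^2-t\cos^2\theta-\frac{2\eta^2}t\Bigr].$$

Here $t\cos^2\theta+2\eta^2/t=2\sqrt2|\eta|\cos\theta$, so the last bracket is nonnegative by (4.3). This proves (4.4).

Now apply Proposition 3.2 with $m=2$. By (i), the two local solves map $(u_1,u_2)$ to

$$((I-L)u_2,\ u_2)\qquad\text{and}\qquad(u_1,\ (I-L)u_1).$$

By (ii) and induction, $x^0+S^j\subseteq X_j\times X_j$. Part (iii) gives (4.1).

Finally, (3.3) and $\sqrt q\ln q\le q-1$ give

$$q\ \ge\ q^\gamma\ \ge\ q\exp\Bigl(-\frac{4\sqrt2}\pi\,\frac{\sqrt q\,\ln q}{q-1}\Bigr)\ \ge\ \frac q7. \tag{4.5}$$

The middle bound shows that $q^\gamma/q\to1$. Since $\ln(1/\rho(t))\sim2/t$ as $t\to\infty$, the round count follows from (4.1) and Lemma 2.3(i). □

For $q\ge2$, the bounds (3.3) and (4.5) turn (4.1) into

$$\operatorname{err}(x)\ge e^{-56(k+1)/q}. \tag{4.6}$$

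For convex functionals, alternating minimization has error $O(KR^2/k)$, where $R$ is the radius of the initial level set about $x^*$, see [2]. This order is optimal too.

**Corollary 4.2.** *There is an absolute constant $A$ with the following property. For all $K>0$ and $k\ge0$ there are a convex functional with $K$-Lipschitz gradient on two orthogonal blocks, and a starting point, such that $f(x)-f^*\ge KR^2/(A(k+2))>0$ for every $x$ reachable in $k$ rounds.*

**Proof.** Take $C=K/(k+2)$ in (4.6), and use $f(x^0)-f^*\ge CR^2/2$. □

### 4.2. Many blocks

**Corollary 4.3.** *Let $q\ge2$, $m\ge2$ and $N\ge1$, and put $P=\lfloor m/2\rfloor$. There are $f\in\mathcal F_{C,K}$ on $m$ orthogonal blocks and a starting point such that every run of Algorithm 2 with $N$ local solves returns a point with*

$$\operatorname{err}(x)\ge\tfrac12\exp\Bigl(-\frac{56}q\Bigl(\frac{2N}P+1\Bigr)\Bigr).$$

**Proof.** Take the direct sum of $P$ copies of the problem of Theorem 4.1 with $k=\lfloor2N/P\rfloor$. If $m$ is odd, put $\frac C2\|\cdot\|^2$ on the last block and start it at $0$.

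A local correction depends only on its own pair of blocks and lies in that pair. At least half of the pairs receive at most $k$ solves. In each of these pairs, the component of $x$ is reachable in $k$ rounds. Now sum (4.6) over these pairs. □

For small $\varepsilon$, order $mq\ln(1/\varepsilon)$ local solves are therefore necessary, whatever the ordering and the extrapolation. By Lemma 2.3(ii), random ordering without memory attains this order in expectation.

### 4.3. Smooth functionals and arbitrary search directions

The functional of Theorem 4.1 need not be twice differentiable. This is not the cause of the lower bound.

**Proposition 4.4.** *Let $0<\rho_0<\rho(q^\gamma)$. Then (4.1) holds, with right side $\rho_0^{2k+2}$, for a functional $f\in\mathcal F_{C,K}$ of class $C^\infty$.*

**Proof.** Choose the data (3.4) for constants $C<C'<K'<K$, so close to $C,K$ that the resulting $\rho_\Lambda$ exceeds $\rho_0$. The identities

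$$\frac{Q(x,g)}{K-C}=\langle g-Cx,x\rangle-\frac{\|g-Cx\|^2}{K-C}=\langle Kx-g,x\rangle-\frac{\|Kx-g\|^2}{K-C}$$

show that this quotient strictly increases, for $x\ne0$, when $(C',K')$ is replaced by $(C,K)$. So (3.5) holds for $(C,K)$, strictly at distinct points. Apply Lemma A.1 with $(C,K)$. The conclusions of Proposition 3.2 remain valid.

We use the notation of the proof of Lemma A.1, with $\mathcal M_i=z_i(E)$. These two spaces meet only in $0$, because $|1-\lambda_l|<1$. By strictness, the supremum (A.3) over the data in $\mathcal M_i$ alone is attained and is a finite quadratic form $\Psi_i$. Thus $\Psi=\max(\Psi_1,\Psi_2)$.

Strictness also gives $\Psi=\Psi_i$ near each vector $v$ belonging to a nonzero $x\in\mathcal M_i$. The minimizer in the definition of $\widetilde\Psi$ depends continuously on the argument. Hence $f$ agrees with a quadratic form near each such $x$. By homogeneity and compactness, it does so on the ball of radius $\kappa\|x\|$ about $x$, for some fixed $\kappa>0$.

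Convolve $f$ with an even smooth probability density supported in the ball of radius $\delta$. The result $f_\delta$ is even, smooth and in $\mathcal F_{C,K}$, and $0\le f_\delta-f\le K\delta^2/2$. Its gradient equals $\nabla f$ at all $x\in\mathcal M_i$ with $\|x\|>\delta/\kappa$.

By Proposition 3.2(iii), the points $z_i(u)$ with $u\in X_k$ are bounded away from $0$. For small $\delta$, the local solutions of the first $k$ rounds are therefore unchanged, and the assertion follows. □

For deterministic algorithms that do not evaluate gradients, the span assumption can also be removed. We use the rotation argument of Nemirovsky and Yudin [17].

Let $V=\mathbf R^n\times\mathbf R^n$, $x^0=0$ and $V_0=\{0\}$. A *query* consists of an index $i\in\{0,1,2\}$ and arbitrary vectors $x,s_1,\dots,s_r$. Its answer is the minimizer and the minimum of $f$ on $x+V_i+\operatorname{span}\{s_l\}$. Queries with $i\ne0$ are grouped in rounds, and the queries of one round are posed simultaneously. Queries with $i=0$, such as function evaluations and line searches, may be posed adaptively between rounds.

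**Proposition 4.5.** *Suppose a deterministic algorithm accesses $f$ only through such queries. Suppose it uses $k$ rounds and at most $J$ vectors in all its queries, where $n\ge2k+2J+5$. Then its output satisfies (4.1) for some $f\in\mathcal F_{C,K}$.*

**Proof.** Write $\mathbf R^n=E\oplus Z$ with $\dim Z\ge2J+1$. Extend the functional of Theorem 4.1 to $\tilde f$ by adding $\frac C2\|\cdot\|^2$ on $Z\times Z$. We take

$$f(x_1,x_2)=\tilde f(u^0+O_1x_1,\ u^0+O_2x_2),$$

where the orthogonal maps $O_1,O_2$ are defined gradually during the run. After $j$ rounds, the part of each $O_i$ defined so far will have its range in $(X_j-u^0)\oplus Z$.

Whenever a block of a query vector has a component orthogonal to the current domain of $O_i$, map that component isometrically into $Z$, orthogonally to the current range. This determines the affine subspace on which $\tilde f$ is to be minimized.

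For index $0$, the minimizer needs no new directions. For a query in round $j+1$, the argument of Lemma 2.2(ii) and Proposition 3.2(i),(ii) put both blocks of the minimizer in $X_{j+1}\oplus Z$. Subtract $u^0$ from these blocks, extend $O_1,O_2$ so that their ranges contain the results, and return the preimages.

Treat the output like a query vector. Each map is extended at most $2J+1$ times, so there is always room. Any orthogonal completion is consistent with all answers. The output corresponds to a point with both blocks in $X_k\oplus Z$, and Proposition 3.2(iii) applies. □

## 5. Optimality of the additive variant

**Theorem 5.1** (Dependence on the number of processors). *There is an absolute constant $A$ with the following property. Let $q\ge2$, $m\ge2$, $k\ge0$ and $M=\min(m,q)$. Then there are $f\in\mathcal F_{C,K}$ on $m$ orthogonal blocks and a starting point such that every run of Algorithm 1 with $k$ rounds returns a point with*

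$$\operatorname{err}(x)\ge\exp\Bigl(-\frac{A(k+1)}{qM}\Bigr).$$

By Lemma 2.3(iii), the optimal number of rounds for Algorithm 1 thus has order $q\min(m,q)\ln(1/\varepsilon)$ for small $\varepsilon$. The optimal strategy of [12] attains it without any forget-me-not direction.

**Proof.** If $m<8$ or $q<64$, then $M<64$. In that case use the functional of Theorem 4.1, with $\frac C2\|\cdot\|^2$ and starting value $0$ on the other blocks. Since $U^k\subseteq S^k$, the claim follows from (4.6).

Assume now $m\ge8$ and $q\ge64$. Let $\Lambda$ be the set given by

$$\xi\ge\frac4q+\frac{4|\eta|}{\sqrt q}+\frac{16|\lambda|^2}M. \tag{5.1}$$

*Admissibility.* On $\Lambda$ we have $0<\xi\le m/16$. Let $\tau$ be the point of $[2C,K/2]$ nearest to $\sqrt{KC}\,|\lambda|$. Then

$$\frac\tau K+\frac{C|\lambda|^2}\tau\le\frac2q+\frac{2|\lambda|}{\sqrt q}+\frac{2|\lambda|^2}q.$$

Using $|\lambda|\le\xi+|\eta|$ and (5.1), we obtain

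$$D_-\ge K\tau\Bigl(\frac\xi2-\frac2q-\frac{2|\eta|}{\sqrt q}-\frac{2|\lambda|^2}M\Bigr)\ge\frac{6K\tau|\lambda|^2}M.$$

The number $B=(K+C)\tau-2KC$ lies in $[0,K\tau]$, and $D(1)=(\tau-C)(K-\tau)\ge K\tau/4$. Hence

$$D_+=D_-+2B(1-\xi)+2(m-2)D(1)\ge K\tau\Bigl(\frac{m-2}2-\frac m8\Bigr)\ge\frac{K\tau m}4.$$

Therefore $D_-D_+\ge K^2\tau^2|\lambda|^2$, and (3.1) holds.

*The rate.* The set (5.1) is the lens (3.2) with

$$a+b=\frac M{16},\qquad ab=\frac M{4q},\qquad(b-a)h=\frac M{4\sqrt q}.$$

Here $(a+b)^2/(ab)=qM/64\ge8$. It follows that

$$4\le\frac{qM}{128}\le\frac ba\le q^2,\qquad b-a\ge\frac{a+b}{\sqrt2},\qquad h\le\frac6{\sqrt q}.$$

By (3.3), $(b/a)^{1-\gamma(h)}\le\exp(12q^{-1/2}\ln q)$, which is bounded. A second use of (3.3) gives $\rho_\Lambda^2\ge\exp(-A/(qM))$ for an absolute constant $A$.

*The iterates.* Apply Proposition 3.2. We show by induction that every point of $x^0+U^j$ has the form $(u,\dots,u)$ with $u\in X_j$. This is true for $j=0$.

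If it is true for $j$, then $f$, $v$ and $W$ are invariant under permutations of the blocks. Since minimizers are unique, all blocks of $x_i$ other than the $i$th equal one vector $u\in X_j$, which is the same for every $i$. By (i) and (ii), the $i$th block is $(I-L)u\in X_{j+1}$.

The points $\bar x$ and $\hat x$ are affine combinations of $v$ and the $x_i$, so their blocks lie in $X_{j+1}$. Both are permutation invariant, the second by uniqueness. This completes the induction, and (iii) finishes the proof. □

## 6. Comparison with quadratic functionals

### 6.1. Orthogonal blocks

For quadratic $f$, the vector $\sum_iy_i(x)$ is the residual preconditioned by block Jacobi. Preconditioned conjugate gradients are therefore an instance of Algorithm 1. The preconditioned spectrum lies in $[1/q,\min(m,q)]$, and for $m=2$ in $[1-\rho(q),1+\rho(q)]$. This gives the following worst-case round counts per unit of $\ln(1/\varepsilon)$, for large $q$ and small $\varepsilon$.

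| Setting | Quadratic $f$, with memory | All of $\mathcal F_{C,K}$, with or without memory |
|---|---|---|
| Two blocks, all reachable points | at most $\sim\sqrt q/4$ | $\sim q/4$ |
| $m$ blocks, Algorithm 1 | $O(\sqrt{q\min(m,q)})$ | $\Theta(q\min(m,q))$ |

### 6.2. Nonorthogonal decompositions

In finite element applications the norm is an energy norm, and $q$ is often moderate. The difficulty then lies in the stability constant $c$ of [12], for which

$$\sum_i\|\Pi_ix\|^2\ge c\|x\|^2\qquad\text{for all }x\in V. \tag{6.1}$$

For quadratics and $m=2$, the additive Schwarz spectrum lies in $[c/q,2]$. So $O(\sqrt{q/c}\,\ln(1/\varepsilon))$ rounds suffice. An arbitrarily small nonlinearity changes the exponent of $c$.

**Theorem 6.1.** *Let $q>1$, let $\theta$ be given by (4.2), and let*

$$\frac12<\gamma<\frac\pi{2(\pi-\theta)}.$$

*There are $A,c_0>0$, depending only on $q$ and $\gamma$, with the following property. For every $0<c\le c_0$ and $k\ge0$ there are a decomposition $V=V_1\oplus V_2$ satisfying (6.1), a functional $f\in\mathcal F_{C,K}$ and a starting point such that every $x$ reachable in $k$ rounds satisfies*

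$$\operatorname{err}(x)\ge\exp\bigl(-Ac^\gamma(k+1)\bigr).$$

**Proof.** Write $\gamma=\pi/(2(\pi-\vartheta))$ with $0<\vartheta<\theta$. Put

$$d=\cos\vartheta-\cos\theta,\qquad b=d^2/2,\qquad c_0=b/6,\qquad a=3c.$$

Take $\Lambda=\Lambda(a,b,\cot\vartheta)$, so that $\gamma(\cot\vartheta)=\gamma$. Its points satisfy $a\le|\lambda|\le b$ and $|\arg\lambda|\le\vartheta$.

Repeat the proof of Proposition 3.2 for $m=2$, with $\tau=\sqrt{KC}\,|\lambda|$. In the coordinate belonging to $\lambda$, use the norm

$$\|(u_1,u_2)\|^2=\tfrac12|u_1-u_2|^2+\tfrac\sigma2|u_1+u_2|^2,\qquad\sigma=\frac{|\lambda|}{|2-\lambda|}\le1.$$

Replace $g_i(u)$ by the vector representing the same linear form in this inner product. All pairings of gradients with points are unchanged.

The $\alpha$- and $\beta$-terms in Step 1 remain orthogonal, and only the norms of the $\beta$-terms change. So (3.6) holds with

$$D_-=(K+C)\tau\,[\xi-|\lambda|\cos\theta],$$

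$$D_+=(K+C)\tau(2-\xi)-\frac{\tau^2}\sigma-KC\sigma|2-\lambda|^2=(K+C)\tau\,[2-\xi-|2-\lambda|\cos\theta].$$

The first bracket is at least $d|\lambda|$. The second is at least $2d-2|\lambda|\ge d$. Their product is at least $|\lambda|^2$, so (3.1) holds.

The rest of the construction, and the induction in the proof of Theorem 4.1, are unchanged. With (3.3) they give the assertion for $A=8(3/b)^\gamma$.

It remains to check (6.1). In each coordinate, the cosine of the angle between $V_1$ and $V_2$ is $(1-\sigma)/(1+\sigma)$. The smallest eigenvalue of $\Pi_1+\Pi_2$ there is $2\sigma/(1+\sigma)\ge\sigma\ge a/3=c$. □

### 6.3. Earlier work and scope

The exclusion of gradient steps is essential. Nesterov's method needs $O(\sqrt q\ln(1/\varepsilon))$ gradient steps [18], and the accelerated alternating methods of [8,14] combine exact block solves with steps along gradients. Theorem 4.1 shows that such methods cannot dispense with directions outside the span of the local corrections. Likewise, if $W$ in step 2 of Algorithm 1 is allowed to contain $\nabla f(v)$, every local solve is as good as a steepest descent step, and the dependence on $m$ disappears.

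Acceleration from exact block solves is possible under additional structure, for instance for two blocks with a quadratic coupling [3]. It is also possible asymptotically, near a minimizer at which $f$ is smooth [7]. Proposition 4.4 shows that the time needed to enter this asymptotic regime cannot be bounded in terms of $C$ and $K$.

Lower bounds are known for particular block methods [15], and for gradient subspace methods with restricted memory [16]. Dragomir, Taylor, d'Aspremont and Bolte [9] proved that Bregman gradient methods cannot be accelerated under relative smoothness. Their result is similar in spirit, but it concerns a different function class and different operations.

The closest work in technique is that of Vasin and Gasnikov [22]. They use potential theory to show that relative errors in the gradient destroy the square-root rate on quadratics. Here no errors are present: the nonreal spectrum comes from exact minimization of one fixed convex functional. For corner exponents of Krylov methods see also [4]. Interpolating rotationally symmetric planar data in order to defeat momentum is an idea of Goujaud, Taylor and Dieuleveut [13].

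Our examples have dimension growing with $k$. We do not treat proximally or linearly modified local problems, or randomized directions outside $S^k$. We also leave open whether Theorem 5.1 extends to unsymmetric synchronization, and we do not claim that the exponent in Theorem 6.1 is sharp.

## Appendix A. Auxiliary results

The first lemma is the homogeneous case of the interpolation theorem of Taylor, Hendrickx and Glineur [21]. For infinite data sets see Azagra and Mudarra [1]. We give a proof because the explicit formula is used above.

**Lemma A.1.** *Let $\mathcal M_1,\dots,\mathcal M_m$ be subspaces of $V$, and let $G_i:\mathcal M_i\to V$ be linear. Call $(x,G_ix)$, $x\in\mathcal M_i$, a data pair. Assume that any two data pairs satisfy*

$$(K-C)\,|\langle g,x'\rangle-\langle g',x\rangle|\le Q(x-x',g-g'), \tag{A.1}$$

*where $Q(x,g)=\langle g-Cx,Kx-g\rangle$. Then there is $f\in\mathcal F_{C,K}$ with $\nabla f(x)=g$ and $f(x)=\frac12\langle g,x\rangle$ for all data pairs. It is even, homogeneous of degree two, and invariant under every linear isometry which preserves the set of data pairs.*

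**Proof.** Put $\ell=K-C$. For a data pair put $r=g-Cx$ and $v=Kx-g$, so that $r+v=\ell x$. We have

$$\langle r',v\rangle-\langle r,v'\rangle=\ell\,(\langle g',x\rangle-\langle g,x'\rangle),\qquad Q(x-x',g-g')=\langle r-r',v-v'\rangle.$$

Thus (A.1) implies

$$\langle r',v\rangle-\tfrac12\langle r',v'\rangle\le\tfrac12\langle r,v\rangle. \tag{A.2}$$

Define, with the supremum taken over all data pairs,

$$\Psi(z)=\sup\bigl\{\langle r',z\rangle-\tfrac12\langle r',v'\rangle\bigr\}. \tag{A.3}$$

This function is closed and convex. By (A.2), $\Psi(v)=\frac12\langle r,v\rangle$ and $r\in\partial\Psi(v)$.

Its Moreau envelope

$$\widetilde\Psi(z)=\min_{z'}\bigl\{\Psi(z')+\tfrac12\|z-z'\|^2\bigr\}$$

is convex with 1-Lipschitz gradient. At $z=v+r=\ell x$ the minimum is attained at $z'=v$. Therefore $\nabla\widetilde\Psi(\ell x)=r$ and $\widetilde\Psi(\ell x)=\frac\ell2\langle r,x\rangle$. The functional

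$$f(x)=\frac C2\|x\|^2+\frac1\ell\,\widetilde\Psi(\ell x)$$

lies in $\mathcal F_{C,K}$ and interpolates the data. It inherits homogeneity and the symmetries from (A.3). □

The second lemma is the classical Bernstein–Walsh estimate for a lens, see [10], followed by a duality argument.

**Lemma A.2.** *Let $\Lambda=\Lambda(a,b,h)$ and $d\ge1$. There are $\lambda_1,\dots,\lambda_{d+1}\in\Lambda$ and weights $\omega_l\ge0$ with sum $1$ such that*

$$\sum_l\omega_l|p(\lambda_l)|^2\ge\rho_\Lambda^{2d}\qquad\text{for all }p\in\mathcal P_d.$$

**Proof.** Write $\gamma=\gamma(h)$. We have

$$(\lambda-a)\overline{(b-\lambda)}=(a+b)\xi-ab-|\lambda|^2+\mathrm i(b-a)\eta.$$

Hence $t=(\lambda-a)/(\lambda-b)$ maps the complement of $\Lambda$ in the Riemann sphere onto the sector $|\arg t|<\pi/(2\gamma)$. So

$$\Phi=\frac{1-t^\gamma}{1+t^\gamma}$$

maps this complement conformally onto the unit disc, with $\Phi(\infty)=0$ and $\Phi(0)=\rho_\Lambda$. For $p\in\mathcal P_d$ the function $p\,\Phi^d$ is analytic there, including at infinity. The maximum principle gives $\max_\Lambda|p|\ge\rho_\Lambda^d$.

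Let $p_*$ minimize $\max_\Lambda|p|^2$ over the $d$-dimensional affine space $\mathcal P_d$. By optimality, zero is a convex combination of the gradients at $p_*$ of the functions $p\mapsto|p(\lambda)|^2$, taken at maximum points $\lambda$ of $|p_*|$. By Carathéodory's theorem, $d+1$ such points $\lambda_l$ suffice. Call the weights $\omega_l$.

Then $p_*$ also minimizes the convex function $\sum_l\omega_l|p(\lambda_l)|^2$. The minimum equals $\max_\Lambda|p_*|^2\ge\rho_\Lambda^{2d}$. □

## References

[1] D. Azagra, C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, J. Math. Anal. Appl. 446 (2017) 1167–1182.

[2] A. Beck, On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes, SIAM J. Optim. 25 (2015) 185–209.

[3] A. Chambolle, T. Pock, A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions, SMAI J. Comput. Math. 1 (2015) 29–54.

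[4] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

[5] E. de Klerk, F. Glineur, A.B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, Optim. Lett. 11 (2017) 1185–1199.

[6] J.E. Dennis, T. Steihaug, A Ferris–Mangasarian technique applied to linear least squares problems, CRPC-TR 98740, Rice University, 1998.

[7] H. De Sterck, Y. He, On the asymptotic linear convergence speed of Anderson acceleration, Nesterov acceleration, and nonlinear GMRES, arXiv:2007.01996, 2020.

[8] J. Diakonikolas, L. Orecchia, Alternating randomized block coordinate descent, Proc. ICML, 2018.

[9] R.-A. Dragomir, A.B. Taylor, A. d'Aspremont, J. Bolte, Optimal complexity and certification of Bregman first-order methods, Math. Program. 194 (2022) 41–83.

[10] T.A. Driscoll, K.-C. Toh, L.N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev. 40 (1998) 547–578.

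[11] M.C. Ferris, O.L. Mangasarian, Parallel variable distribution, SIAM J. Optim. 4 (1994) 815–832.

[12] A. Frommer, R.A. Renaut, A unified approach to parallel space decomposition methods, J. Comput. Appl. Math. 110 (1999) 205–223.

[13] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, 2023.

[14] S. Guminov, P. Dvurechensky, N. Tupitsa, A. Gasnikov, On a combination of alternating minimization and Nesterov's momentum, Proc. ICML, 2021.

[15] Y. Kamri, F. Glineur, J.M. Hendrickx, I. Necoara, On the worst-case analysis of cyclic block coordinate descent type algorithms, arXiv:2507.16675, 2025.

[16] I. Kuruzov, I. Dorofeev, A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727, 2026.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

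[18] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[19] J. Park, Accelerated additive Schwarz methods for convex optimization with adaptive restart, J. Sci. Comput. 89 (2021) 58.

[20] M.V. Solodov, New inexact parallel variable distribution algorithms, Comput. Optim. Appl. 7 (1997) 165–182.

[21] A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307–345.

[22] A. Vasin, A. Gasnikov, Applying potential theory to lower bounds for gradient methods with a relative error oracle, arXiv:2611.38643, 2026.
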